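\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\trim}{\textnormal{\textsc{trim}}}
\newcommand{\lerw}{\textnormal{\textsc{lerw}}}
\newcommand{\grow}{\textnormal{\textsc{grow}}}
\newcommand{\Next}{\mathrm{Next}}

\begin{document}

\title{Steiner Tree Sampling:\\ A Short Proof by Degree Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the two algorithms, \trim{} and \lerw, that Xiao, Aslay, and
Gionis proposed for sampling directed Steiner trees. Their guarantee for
\trim{} says that the probability of a tree is proportional to its weight
times a Laplacian minor. Their proof rests on Wilson's theorem on random
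spanning trees, a contraction lemma, and the matrix-tree theorem. We give
a short proof that assumes none of these. Its main step is that the edges
discarded by Wilson's algorithm are subject to a single constraint: equal
in-degree and out-degree at every node. This follows from the textbook
argument for Euler tours, and it makes cycle popping and Green's
functions unnecessary.

The same proof shows that \lerw{} has exactly the distribution of \trim.
The guarantee originally stated for \lerw, which omits the minor, is
false already on a cycle with four nodes.
\end{abstract}

\section{Introduction}

An infection that spreads from one source traces a tree in a contact
network. If only some infected nodes are observed, the minimal
explanations are the Steiner trees that connect these nodes to the
source. Xiao, Aslay, and Gionis~\cite{xiao} estimate infection
probabilities by sampling such trees from a Markov chain. Their algorithm
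\trim{} prunes a spanning tree generated by Wilson's
algorithm~\cite{wilson}. Their algorithm \lerw{} stops Wilson's algorithm
once the observed nodes are connected.

They state one guarantee for each algorithm. Let $w(T_X)$ be the product
of the transition probabilities on a Steiner tree $T_X$. According
to~\cite[Theorem~1]{xiao}, the probability of $T_X$ under \trim{} is
proportional to $w(T_X)$ times the reduced Laplacian determinant of the
graph in which $T_X$ is contracted. According to~\cite[Theorem~2]{xiao},
its probability under \lerw{} is proportional to $w(T_X)$ alone.

In this paper we analyze both algorithms from first principles. The
difficulty lies in Wilson's theorem, so we prove it rather than cite it.
The key fact is an old one: in a directed multigraph with equal in- and
out-degrees, a walk along unused edges can get stuck only where it
started.

Our contributions are the following.
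\begin{itemize}
\item We give a short, self-contained proof of the guarantee for \trim,
with its normalizing constant, for all weights, roots, and terminal sets,
and without reversibility (Section~\ref{sec:trim}). The Laplacian must be
formed with out-degrees. The in-degrees printed in~\cite{xiao} are a slip
(Section~\ref{sec:case}).
\item We do not prove the guarantee stated for \lerw, because it is false
(Section~\ref{sec:case}). In its place we prove the exact distribution of
\lerw, and we show how to recover the intended one
(Section~\ref{sec:lerw}).
\end{itemize}

\section{Related work}

\noindent{\bf Sampling trees.}
We know of three approaches to Wilson's theorem. The first is cycle
popping, due to Wilson~\cite{wilson} and Propp and Wilson~\cite{propp};
Jerrum~\cite{jerrum} presents it in a general setting. The second, due to
Lawler~\cite{lawler} and Marchal~\cite{marchal}, computes the law of a
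loop-erased walk; see also Kozdron et al.~\cite{kozdron}. In the third,
Huber~\cite{huber} views the algorithm as an instance of a recursive
acceptance--rejection protocol. We keep Wilson's plan of splitting a run
into a tree and a remainder that is independent of it. The picture of a
walk as a path with a closed tour attached at each node comes from the
second approach.

The distribution that we derive is not new. For one terminal it is the
law of loop-erased random walk~\cite{marchal}. For several terminals in a
network with conductances, Le~Jan~\cite{lejan} states it in terms of the
Green matrix, and notes that stopping Wilson's algorithm early yields the
pruned spanning tree.

\spara{Euler tours.}
The argument about getting stuck goes back to
Hierholzer~\cite{hierholzer}. Encoding a walk by the list of exits from
each node, with the last exits forming a tree, is the idea behind the
BEST theorem~\cite{best}. The balanced tables used below are the circuits
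of Cartier and Foata~\cite{cartier}, who identified them with products of
cycles up to commutation. Hu et al.~\cite{hu} and Fredes and
Marckert~\cite{fredes} use related encodings to study the Aldous--Broder
algorithm. Our contribution is to apply Hierholzer's argument directly to
the code of Wilson's algorithm, so that no statement about commuting
cycles is needed. We are not aware of an earlier proof in this form.

\section{Problem definition}

\noindent{\bf Chain model.}
Let $\tilde G=(V,\tilde E,w)$ be a finite Markov chain. Its transition
matrix is $W=(w(u,v))$, and its edges are the pairs with $w(u,v)>0$. We
fix a root $r$ that is reachable from every node, which holds in
particular for the irreducible chains of~\cite{xiao}. The call
$\mathrm{RandomSuccessor}(u)$ returns $v$ with probability $w(u,v)$,
independently of earlier calls. We then say that the edge $(u,v)$ is
\emph{drawn} at $u$. The weight $w(F)$ of a collection $F$ of edges is
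the product of their weights, with multiplicity.

\spara{Tree model.}
All trees are directed towards $r$, so each tree node other than $r$ has
one outgoing edge. We write $V[T]$ for the node set of a tree $T$, and
$\mathcal S$ for the set of spanning trees. A \emph{Steiner tree} for
terminals $X\subseteq V$ is a tree $T_X$ that contains $X$ and has all
its leaves in $X$. Equivalently, it is the union of its paths from $X$
to~$r$. To \emph{trim} a spanning tree is to keep only these paths.

\spara{Laplacian minors.}
For $A\subseteq V$, let $D(A)$ be the determinant of $I-W$ with the rows
and columns of $A$ deleted; in particular $D(V)=1$. Contracting $T_X$
into the root changes neither the weighted out-degrees of the other nodes
nor the weights between them. Hence $D(V[T_X])$ is the reduced Laplacian
determinant of the contracted graph, which is written
$\det(L_r(\tilde G_c[T_X]))$ in~\cite{xiao}.

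\begin{problem}[Output distribution]
Given $\tilde G$, $r$, and $X$, find the probability with which each of
\trim{} and \lerw{} outputs a given Steiner tree $T_X$.
\end{problem}

\section{Random Steiner-tree sampling}

Both samplers are built on Wilson's procedure, which we call \grow{}
(Algorithm~\ref{alg:grow}).

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{\grow{} (Wilson~\cite{wilson})}
\label{alg:grow}
\KwIn{chain $\tilde G$, root $r$, nodes $x_1,\dots,x_k$}
$S\gets\{r\}$\;
\For{$x=x_1,\dots,x_k$}{
  $u\gets x$\;
  \While{$u\notin S$}{
    $\Next[u]\gets\mathrm{RandomSuccessor}(u)$\;
    $u\gets\Next[u]$\;
  }
  $u\gets x$\;
  \While{$u\notin S$}{
    $S\gets S\cup\{u\}$\;
    $u\gets\Next[u]$\;
  }
}
\Return{$\{(u,\Next[u]) : u\in S\setminus\{r\}\}$}\;
\end{algorithm}

In each \emph{round}, the first inner loop walks from $x$ until it meets
a node $s\in S$. This happens with probability~$1$, since the chain is
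finite and $r$ is reachable from everywhere. The second loop follows the
last exits of this walk. The times of last visits increase as it does so,
and therefore it traces a simple path from $x$ to~$s$. We call the draws
on this path \emph{kept}, and the other draws of the round
\emph{discarded}. Nothing is drawn at a node after it joins $S$, so a
kept draw is the last one ever made at its node.

A \emph{run} is the complete sequence of draws in a terminating
execution. The probability of a run is its weight.

\subsection{TRIM algorithm}
\label{sec:trim}

The algorithm \trim{} calls \grow{} on a list of all nodes and trims the
resulting spanning tree.

A multiset of edges is \emph{balanced} if every node has equal in-degree
and out-degree in it. A \emph{table} $B$ gives, for each $u\ne r$, a
finite list $B_u$ of edges leaving $u$. Lists may be empty and may
contain repetitions. Let $\mathcal B$ be the set of tables whose edges,
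taken together, are balanced.

\begin{lemma}
\label{lem:bijection}
Call \grow{} on any fixed list of all nodes. Map each run to the pair
$(T,B)$, where $T$ is the output and $B_u$ lists the discarded draws at
$u$ in chronological order. This map is a bijection from the set of runs
to $\mathcal S\times\mathcal B$.
\end{lemma}

\begin{proof}
In each round the walk and the kept path have the same start and the same
end, so their difference is balanced. Thus $B\in\mathcal B$. The draws at
$u$ are the entries of $B_u$ followed by the edge of $T$ leaving $u$, so
$(T,B)$ determines the run.

Conversely, take any $(T,B)\in\mathcal S\times\mathcal B$. Answer the
calls at each $u\neq r$ with the entries of $B_u$ and then with the edge
of $T$ leaving $u$. We must show that \grow{} uses all these answers and
asks for no more. Call a node \emph{exhausted} if it has no answer left.
We claim that between rounds
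\begin{quote}
the unused edges of $B$ are balanced, and $S$ is the set of exhausted
nodes.
\end{quote}
This is true initially. Consider a round that starts at $x\notin S$, and
follow the walk for as long as it uses edges of $B$. Whenever it stands
at a node $v\ne x$, it has entered $v$ once more than it has left it. By
balance an unused edge of $B$ leaves $v$, so $v$ is not exhausted and the
walk goes on. As $B$ is finite, the walk makes a closed tour, possibly
empty, that uses up $B_x$. The unused edges of $B$ are then balanced
again, and the walk takes the edge of $T$ leaving $x$, which exhausts~$x$.

The same argument now applies at the next node. Since $T$ has no cycle,
the walk proceeds in this way along the path of $T$ from $x$ until it
meets $S$, and it exhausts exactly the nodes of that path outside $S$.
The second loop adds these nodes to $S$, which proves the claim. At the
end $S=V$, so all answers have been used.
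\end{proof}

The next lemma is the forest form of the matrix-tree
theorem~\cite{tutte}. We include its standard proof by multilinearity.

\begin{lemma}
\label{lem:det}
For $A\subseteq V$ we have $D(A)=\sum_F w(F)$, where $F$ ranges over the
acyclic choices of one outgoing edge at each node of $V\setminus A$.
\end{lemma}

\begin{proof}
Let $e_v$ be the unit vectors of $\mathbb R^{V\setminus A}$, and put
$e_v=0$ for $v\in A$. Row $u$ of the matrix is $\sum_v w(u,v)(e_u-e_v)$.
Expanding in every row gives $D(A)=\sum_F w(F)\det M_F$, summed over all
choices $F$, where row $u$ of $M_F$ is $e_u-e_v$ for $(u,v)\in F$. If $F$
has a cycle, the rows of that cycle sum to zero and $\det M_F=0$.
Otherwise we can order the nodes so that all edges of $F$ point forward.
Then $M_F$ is triangular with unit diagonal, and $\det M_F=1$.
\end{proof}

\begin{theorem}
\label{thm:trim}
For every ordering of the nodes, \trim{} outputs the Steiner tree $T_X$
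with probability
\begin{equation}
\label{eq:law}
\Pr(T_X)=\frac{w(T_X)\,D(V[T_X])}{D(\{r\})}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:bijection}, \grow{} outputs $T\in\mathcal S$ with
probability $w(T)\sum_{B\in\mathcal B}w(B)$. The sum does not depend
on~$T$. These probabilities add up to $1$, so by Lemma~\ref{lem:det} the
sum equals $1/D(\{r\})$.

A spanning tree trims to $T_X$ exactly when it contains $T_X$, that is,
when it consists of $T_X$ and an acyclic choice of one outgoing edge at
each node outside $V[T_X]$. By Lemma~\ref{lem:det}, these spanning trees
have total weight $w(T_X)\,D(V[T_X])$.
\end{proof}

\subsection{Loop-erased random walk algorithm}
\label{sec:lerw}

The algorithm \lerw{} calls \grow{} on a list of the terminals
only.\footnote{We follow the description in the text of~\cite{xiao}. The
pseudocode there has two evident misprints: it initializes Next instead
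of InTree, and it places the return statement inside the loop over
terminals.}

\begin{theorem}
\label{thm:lerw}
For every ordering of the terminals, the output of \lerw{} has the
distribution~\eqref{eq:law}.
\end{theorem}

\begin{proof}
Append the other nodes to the list and let \grow{} continue. The later
rounds do not change the paths from $X$ to $r$, so trimming the final
spanning tree gives back the output of \lerw. Now apply
Theorem~\ref{thm:trim}.
\end{proof}

Thus \lerw{} samples in proportion to $w(T_X)$ if and only if
$D(V[T_X])$ is the same for all Steiner trees, as happens when $X=V$. In
general, the importance weight that converts~\eqref{eq:law} to this
target is $1/D(V[T_X])$, for both algorithms. In~\cite{xiao} this factor
is omitted for \lerw{} and is printed without the reciprocal for \trim.

The target can also be sampled exactly by plain rejection: restart
\lerw{} from scratch whenever it asks for a second draw at some node. A
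successful attempt discards nothing. Each $T_X$ therefore arises from
exactly one successful attempt, which draws the edges of $T_X$ and has
probability $w(T_X)$. The expected number of attempts is
$1/\sum_{T_X}w(T_X)$, which can be exponential in $|V|$.

\spara{Comparison.}
The proof of Theorem~\ref{thm:trim} in~\cite{xiao} cites the theorems of
Wilson and Tutte and links them by a lemma on labeled contracted graphs.
Lemma~\ref{lem:det} removes the need for contraction, but the main saving
is in Wilson's theorem.

Cycle popping introduces a second process on infinite stacks, proves that
its outcome does not depend on the order of the pops, and identifies the
algorithm with one such order. Lawler's proof expresses sums over loops
as entries of inverse matrices, and multiplies them using Cramer's rule.
Huber's argument passes through a general recursive protocol and the
fundamental theorem of perfect simulation, and it matches the protocol to
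the algorithm informally. Lemma~\ref{lem:bijection} replaces each of
these by one invariant of the code itself. The sum over discarded edges
never has to be rearranged or evaluated, because the definition of
$\mathcal B$ mentions neither the tree nor the order of the nodes.

\section{Case study on a cycle graph}
\label{sec:case}

We now justify our two corrections to the statements in~\cite{xiao}. Take
the simple random walk on a cycle with $n\ge4$ nodes, and let $X=\{x\}$
for a neighbor $x$ of $r$. There are two Steiner trees. The \emph{short}
one is the edge $(x,r)$, of weight $1/2$. The \emph{long} one goes around
the cycle and has weight $2^{-(n-1)}$.

\spara{The guarantee stated for \lerw.}
Sampling in proportion to weight would give the long tree probability
$1/(2^{n-2}+1)$. However, \lerw{} outputs the long tree exactly when the
walk first enters $r$ from its other neighbor. This is the event that a
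fair walk on the integers, started at $1$, reaches $n$ before $0$, and it
has probability $1/n$. The value agrees with Theorem~\ref{thm:lerw},
since exactly one of the $n$ equally weighted spanning trees avoids
$(x,r)$.

Hence \cite[Theorem~2]{xiao} is false. For $n=4$ it predicts $1/5$ where
the truth is $1/4$, and the ratio grows exponentially with~$n$. By
continuity, the failure persists under small non-reversible perturbations
of the weights.

The argument in~\cite{xiao} treats the erased cycles as independent of
the output. By Lemma~\ref{lem:bijection} this is correct for spanning
trees, but it fails after early termination. On the cycle $r,x,y,z$, the
run
\[
x\to y\to z\to y\to z\to r
\]
outputs the long tree and discards exactly $(y,z)$ and $(z,y)$. No run
with the short output has these discards, because to reach $y$ it would
also have to draw and discard $(x,y)$.

\spara{The Laplacian convention.}
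On the same four nodes, change only the transitions out of the root, to
$w(r,z)=a$ and $w(r,x)=1-a$ with $0<a<1$. Neither algorithm draws at $r$,
so the output distribution does not depend on $a$. With weighted
in-degrees on the diagonal, as printed in~\cite{xiao}, the determinant
would be $a+1/4$ for the short tree and $1$ for the long one. The
predicted distribution would then depend on~$a$. For trees directed
towards the root, the diagonal must hold out-degrees, as it does in
$I-W$.

\section{Conclusion}

We have derived the output distribution of \trim{} and \lerw{} from one
bijection: a run of Wilson's algorithm is a spanning tree together with
an arbitrary balanced table. This proves the guarantee of Xiao et al.\
for \trim{} and corrects their guarantee for \lerw.

Our results concern the sampling distribution only. The experiments
in~\cite{xiao} use \lerw, and it would be interesting to measure how the
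weights $1/D(V[T_X])$ affect the quality of the reconstructed cascades.

\end{document}
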